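# How Many Hyperedges Can Sum Pooling Fill? Tight Accuracy Bounds in Unlimited Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedge filling, the self-supervised task behind HypeBoy (Kim et al., 2024), asks a model to recover a missing node from the rest of its hyperedge. Kim et al. prove that the task is solvable on every hypergraph if each query has a freely chosen vector. Their models, however, build that vector by summing node embeddings. We determine how much of the guarantee survives this restriction.

We consider $r$-uniform hypergraphs, for fixed $r\ge3$, in which each query has one answer, and we allow embeddings of any dimension. With a linear projection head, the optimal accuracy on the worst hypergraph with $m$ hyperedges is $\Theta(m^{-1/6})$ for $r=3$ and $\Theta(m^{-1/3})$ for $r\ge4$. We obtain tight orders for polynomial heads of every degree, both in the worst case and on random hypergraphs of this kind. For $3$-uniform hypergraphs on $n$ nodes, worst-case accuracy with a linear head stops growing, up to constants, at dimension $n^{2/3}$. In contrast, a ReLU head of width $2n$ always attains accuracy $1$.

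## 1 Introduction

Generative self-supervised learning trains a model to restore hidden parts of its input. For hypergraphs, Kim et al. (2024) proposed *hyperedge filling*: remove a node from a hyperedge, and predict it from the remaining nodes, called the *query*.

To support the task, they prove that every hypergraph has a "reasonable solution" in some dimension (their Theorem 3, Appendix B.1). This is a choice of node and query vectors that ranks correct completions above incorrect ones. The proof assigns an independent vector to each query.

Their models have less freedom. The model in their theoretical analysis, and their variants without projection heads, represent a query by the *sum* of its members' embeddings. HypeBoy itself applies a projection head to this sum.

Three questions follow. **(1)** Does the existence theorem extend to sum pooling, at least for a constant fraction of the queries? **(2)** If not, what fraction can be guaranteed, and at what density does the failure begin? **(3)** Can a larger dimension or a better head repair it?

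We answer these questions for uniform hypergraphs in which each query has one answer. With free query vectors, such hypergraphs are solved in dimension two, so any failure is due to the way queries are represented. The results are as follows.

- **Worst case.** For polynomial heads of each degree, we determine up to constants the accuracy that can be guaranteed on $m$ hyperedges. It tends to zero polynomially unless the degree is at least the query size (Theorem 1).
- **Random hypergraphs.** We determine the order of the optimal accuracy across densities. With a linear head it tends to zero once the number of hyperedges greatly exceeds $n^{2-1/(r-1)}$, although the model has $n^2$ free weights (Theorem 2).
- **Dimension and heads.** For $r=3$, we determine the effect of dimension up to a logarithmic factor, and show that one ReLU layer removes the obstruction (Theorem 3).

## 2 Related Work

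**Limits of embedding models.** Weller et al. (2025) and Badreddine et al. (2025) bound the dimension needed for retrieval and link prediction. Their obstructions disappear in large enough dimension, whereas ours persist. Counting sign patterns (Warren, 1968) also limits what a model can fit, but only when the queries outnumber the parameters. It gives nothing for $r=3$ in unlimited dimension. We instead use the argument of Chow (1961) that a threshold function is determined by its low-order statistics.

**Associative memories.** Accepting a node when it has co-occurred with every member of the query is the rule of Willshaw et al. (1969). Löwe and Vermet (2026) prove storage guarantees for higher-order versions of it. We optimize over all real weights. Barnfield et al. (2026), Giorlandino et al. (2026) and Lee et al. (2026) also optimize over weights, the last of these above capacity. They use independent random keys, and capacity is then within a logarithmic factor of the parameter count. Our keys are sums of a few shared vectors, and the gap is polynomial.

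**Hypergraph projections and triangle-free subhypergraphs.** Bresler et al. (2025) show that almost exact recovery of a random $r$-uniform hypergraph from its clique expansion has a threshold at $n^{2-2/(r+1)}$ hyperedges. They ask for the hyperedges given the graph. We are given the query and may choose the weights. Our count of rivals in Appendix A.2 resembles their count of spurious cliques.

The closest work is by Nie, Spiro and Verstraëte (2020). They show that for $p\ge n^{-3/2}$, a largest subhypergraph without loose triangles in a random triple system has $p^{1/3}n^{2+o(1)}$ hyperedges. Their lower bound maps the nodes randomly into a Ruzsa–Szemerédi template. It yields our guarantees for $r=3$ in unlimited dimension up to a subpolynomial loss, and we borrow the idea of a random map. We remove that loss by replacing the template with a quadratic score, a device due to Strassen (1987). Their upper bound does not cover real weights, which can fill subhypergraphs containing many triangles.

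## 3 Problem and Theoretical Analysis

**Preliminaries.** Fix $r\ge3$ and put $k=r-1$. Let $G=(V,E)$ be an $r$-uniform hypergraph with $n$ nodes and $m\ge1$ hyperedges. A *query* is a $k$-subset of a hyperedge. All implicit constants depend only on $r$.

### 3.1 Basic setting

**Assumption 1 (Unique answers).** No two hyperedges share $k$ nodes. We call such a hypergraph *unambiguous*.

There are then $rm$ queries, and each query $Q$ has one *answer* $a(Q)$, the node that completes it. If query vectors are free, we can place the nodes at distinct points of the unit circle and give each query the vector of its answer. This solves the task in dimension two.

**Definition 1 (Pooled model).** A *degree-$D$ model* scores a node $v$ against a $k$-set $Q$ by

$$\sigma(Q,v)=\Big\langle h_v,\ f\Big(\sum_{u\in Q}z_u\Big)\Big\rangle,\tag{1}$$

where $z_u,h_v$ are arbitrary real vectors and $f$ is a polynomial map of degree at most $D$. The dimensions are unrestricted. The model *fills* a query $Q$ if $a(Q)$ has a strictly higher score than every other node.

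Let $F_D(G)$ be the largest number of queries filled by one such model, and put $\operatorname{acc}_D(G)=F_D(G)/(rm)$.

Because the node vectors are arbitrary, upper bounds on $\operatorname{acc}_D$ hold for every encoder and every node projection head. They also hold for cosine similarity, since normalizing $h_v$ stays within (1) and normalizing the query does not change the ranking. The case $D=1$ contains Eq. (1) of Kim et al. and their variants without heads.

If $D\ge k$, every query can be filled (Lemma 1). We therefore assume $1\le D\le r-2$ and write

$$B=\binom{k}{D}\ge2.$$

**Definition 2 (Random unambiguous hypergraph).** For $p\le1/n$, let $H$ contain each $r$-set independently with probability $p$. Delete every hyperedge that shares $k$ nodes with another hyperedge of $H$, and call the result $\mathcal G(n,p)$. Write $\mu=p\binom nr$.

When $\mu\to\infty$, this hypergraph has $\Theta(\mu)$ hyperedges with high probability.

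### 3.2 Theoretical results on pooled models

**Theorem 1 (Worst-case accuracy).** *Let*

$$\beta=\begin{cases}\dfrac1{D+2},&1\le D\le r-3,\\[2mm]\dfrac1{r(r-1)},&D=r-2.\end{cases}$$

1. *Every unambiguous $r$-uniform hypergraph with $m$ hyperedges satisfies $\operatorname{acc}_D(G)=\Omega(m^{-\beta})$.*
2. *For every $m$, some such hypergraph satisfies $\operatorname{acc}_D(G)=O(m^{-\beta})$.*

*Proof.* See Appendix A.3. ∎

The first few worst-case orders are:

| Head | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|
| linear | $m^{-1/6}$ | $m^{-1/3}$ | $m^{-1/3}$ | $m^{-1/3}$ |
| quadratic | $1$ | $m^{-1/12}$ | $m^{-1/4}$ | $m^{-1/4}$ |
| cubic | $1$ | $1$ | $m^{-1/20}$ | $m^{-1/5}$ |

Thus the existence theorem does not extend to these pooled models even approximately. The next result shows that the failure is typical, and locates where it starts.

**Theorem 2 (Random hypergraphs).** *Let $G\sim\mathcal G(n,p)$ with $p\le1/n$ and $\mu\to\infty$, and put $m_*=n^{D+1-1/B}$. With high probability,*

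$$\operatorname{acc}_D(G)=\Theta\left(\min\Big\{1,\Big(\frac{m_*}{\mu}\Big)^{B/(B+1)}\Big\}+\frac1n\right).$$

*If $\mu=o(m_*)$, then $\operatorname{acc}_D(G)\to1$ in probability.*

*Proof.* See Appendix A.2. ∎

A degree-$D$ model has $\Theta(n^{D+1})$ effective weights, so $m_*$ lies below the parameter count by a factor of order $n^{1/B}$. For a linear head, $m_*=n^{2-1/(r-1)}$. Once $\mu\ge n^{D+2}$, no degree-$D$ model beats random guessing by more than a constant factor.

Finally, let $\operatorname{acc}^{(d)}(G)$ be the best accuracy when $f$ is the identity and $z_u,h_v\in\mathbb R^d$.

**Theorem 3 (Dimension and projection heads).** *Let $r=3$.*

1. *Every unambiguous $G$ on $n$ nodes satisfies $\operatorname{acc}^{(d)}(G)=\Omega(\min\{d/n,\ n^{-1/3}\})$ for all $d\ge1$.*
2. *With high probability, $G\sim\mathcal G(n,1/n)$ satisfies $\operatorname{acc}^{(d)}(G)=O(\min\{(d\log n)/n,\ n^{-1/3}\})$ for all $d\ge1$ simultaneously.*
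3. *Every unambiguous $G$ on $n$ nodes has a model of the form (1) that fills all queries, where the vectors lie in $\mathbb R^n$ and $f$ has one hidden layer of $2n$ ReLU units.*

*Proof.* See Appendix A.4. ∎

Both the linear model of dimension $n$ and the model in part 3 have $O(n^2)$ parameters. In the worst case, the first has accuracy $\Theta(n^{-1/3})$ and the second has accuracy $1$. Kim et al. motivate their heads by dimensional collapse. Theorem 3 shows that a nonlinear head also changes which filling tasks can be solved.

## 4 Proposed Construction

This section describes the model behind most of our accuracy guarantees. It selects some of the hyperedges and aims to fill only their queries.

### 4.1 Step 1: Writing the model as a table

**Lemma 1.** *For $1\le D\le k$, the score functions of degree-$D$ models are exactly the functions*

$$\sigma(Q,v)=\sum_{T\in\binom QD}W(T,v)\tag{2}$$

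*with $W$ an arbitrary real table. Terms depending on $v$ and on fewer than $D$ members of $Q$ can be absorbed into $W$.*

*Proof.* Expanding (1) gives $\sigma(Q,v)=\sum_{U\subseteq Q,\,|U|\le D}w(U,v)$ for some $w$. Each such $U$ lies in $\binom{k-|U|}{D-|U|}$ of the $D$-subsets of $Q$. Hence (2) holds with

$$W(T,v)=\sum_{U\subseteq T}w(U,v)\Big/\binom{k-|U|}{D-|U|}.$$

Conversely, let $z_u=h_u$ be the standard basis vectors of $\mathbb R^V$, and set $f(x)_v=\sum_TW(T,v)\prod_{u\in T}x_u$. ∎

**Role.** The lemma removes the dimension from the problem.

### 4.2 Step 2: Labeling the nodes

Let $L$ be an odd positive integer. Give each node an integer label $\varphi(v)$ with $|\varphi(v)|\le(L-1)/2$, and write $\varphi(S)=\sum_{v\in S}\varphi(v)$. Call an $r$-set $S$ *balanced* if $\varphi(S)=0$.

If the labels are independent and uniform, every $r$-set satisfies

$$\frac1{rL}\le\Pr[S\text{ is balanced}]\le\frac1L.\tag{3}$$

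For the upper bound, reveal one label last. For the lower bound, $\varphi(S)$ takes at most $rL$ values. Its distribution is symmetric and unimodal, because convolution preserves this property, so $0$ is a most likely value.

**Role.** Keeping only balanced hyperedges costs a factor of order $L$ in accuracy. It reduces the number of competing answers by a much larger factor.

### 4.3 Step 3: Scoring the candidates

Let $Q$ be a query of a balanced hyperedge $e$. A node $v\notin e$ is a *rival* of $Q$ if

- $Q\cup\{v\}$ is balanced, and
- for every $T\in\binom QD$, the set $T\cup\{v\}$ lies in a balanced hyperedge.

**Lemma 2.** *For every labeling, one degree-$D$ model fills all queries of balanced hyperedges that have no rival.*

*Proof.* Let $M(Q,v)$ count the sets $T\in\binom QD$ for which $T\cup\{v\}$ is not a $(D+1)$-element subset of a balanced hyperedge. Define

$$\sigma(Q,v)=-2\varphi(v)\varphi(Q)-\varphi(v)^2-M(Q,v).$$

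This is a degree-$D$ model by Lemma 1. Completing the square gives

$$\sigma(Q,v)=\varphi(Q)^2-\big(\varphi(Q)+\varphi(v)\big)^2-M(Q,v).$$

For a query of a balanced hyperedge, the value $\varphi(Q)^2$ is attained by the answer and by the rivals. Every other node scores less. This includes the members of $Q$, for which $M(Q,v)\ge1$. ∎

**Role.** The term $\varphi(Q)^2$ does not depend on the candidate. This lets a linear head enforce the equation $\varphi(Q)+\varphi(v)=0$ on all $r$ nodes.

## 5 Conclusion

For unambiguous uniform hypergraphs, we determined up to constants how much of the existence theorem of Kim et al. survives sum pooling with a polynomial head. We also showed that, for triples, a nonlinear head achieves what no increase in dimension can.

The results concern the best fit to a given hypergraph. They do not assert that a particular encoder or optimizer attains it, and the impossibility results do not cover ReLU heads. Our hard hypergraphs are random. Finding explicit ones, and closing the logarithmic gap in Theorem 3, remain open here.

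## A Appendix

We use two elementary facts.

- Deleting a hyperedge from an unambiguous hypergraph does not increase $F_D$, and decreases it by at most $r$.
- A model that always predicts a node of maximum degree fills at least $rm/n$ queries. It needs only dimension one.

### A.1 Counting the sets a model can fill

An *assignment* $P$ is a set of pairs $(Q,v)$ in which the $Q$ are distinct $k$-sets and $v\notin Q$. It is *realizable* if one degree-$D$ model, for each $(Q,v)\in P$, scores $v$ strictly above every other node outside $Q$.

**Lemma 3.** *The number of realizable assignments of size $s$ on $n$ nodes is at most*

$$\Big(\frac{\mathrm e\,n^k}{s}\Big)^s\Big(\mathrm e\Big(1+\frac{n^{D+1}}s\Big)\Big)^{Bs}.$$

*Proof.* For a $D$-set $T$ and a node $v$, define the *profile*

$$\chi_P(T,v)=\big|\{Q:(Q,v)\in P,\ T\subseteq Q\}\big|.$$

Suppose that $P$ is realized by $\sigma$, and that an assignment $P'$ has the same $k$-sets and the same profile. By (2),

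$$\sum_{(Q,v)\in P}\sigma(Q,v)=\sum_{T,v}W(T,v)\chi_P(T,v)=\sum_{(Q,v')\in P'}\sigma(Q,v').$$

For each $Q$ we have $\sigma(Q,v)\ge\sigma(Q,v')$, with equality only if $v=v'$. Hence $P'=P$.

A realizable assignment is therefore determined by its $k$-sets and its profile. There are at most $(\mathrm e n^k/s)^s$ choices of $k$-sets. The profile is a nonnegative integer vector with at most $n^{D+1}$ coordinates and sum $Bs$. The number of such vectors is at most

$$\binom{n^{D+1}+Bs}{Bs}\le\Big(\mathrm e\Big(1+\frac{n^{D+1}}s\Big)\Big)^{Bs}.\qquad∎$$

### A.2 Proof of Theorem 2

Put

$$s_*=\min\big\{\mu,\ (\mu m_*^B)^{1/(B+1)}\big\}+\mu/n.$$

It suffices for the first statement to show that $m=\Theta(\mu)$ and $F_D(G)=\Theta(s_*)$ with high probability. We will use $pn^r\le r^r\mu$.

**Concentration.** A given $r$-set belongs to $G$ with probability $p(1-p)^{r(n-r)}\ge4^{-r}p$. Thus $\mathbb E m=\Theta(\mu)$.

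Adding an $r$-set to $H$ adds at most one hyperedge to $G$. It removes at most $r$, one for each of its $k$-subsets. Both $m$ and $F_D(G)$ therefore change by $O(1)$, and the Efron–Stein inequality bounds both variances by $O(\mu)$. By Chebyshev's inequality, $m=\Theta(\mu)$ with high probability.

We also have $s_*^2/\mu\to\infty$. Indeed, $m_*\ge n^{3/2}$, so $s_*\ge\min\{\mu,n^{3/2}\}$, which suffices when $\mu\le n^{5/2}$. When $\mu>n^{5/2}$, use $s_*\ge\mu/n$. Hence the lower bound on $F_D(G)$ will follow from $\mathbb EF_D(G)=\Omega(s_*)$.

**Upper bound.** Suppose a model fills at least $rs$ queries. Choose $s$ of them from distinct hyperedges. With their answers, they form a realizable assignment whose $s$ associated $r$-sets are distinct and belong to $H$.

For a fixed assignment with distinct $r$-sets, membership in $H$ has probability $p^s$. By Lemma 3 and the identity $m_*^B=n^{(D+1)B-1}$,

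$$\Pr[F_D(G)\ge rs]\le\left[C\frac{\mu}{ns}\Big(1+\frac{n^{(D+1)B}}{s^B}\Big)\right]^s=\left[C\Big(\frac\mu{ns}+\frac{\mu m_*^B}{s^{B+1}}\Big)\right]^s$$

for a constant $C$. Take $s$ to be a sufficiently large constant multiple of $\mu/n+(\mu m_*^B)^{1/(B+1)}$, rounded up. The probability is then at most $2^{-s}=o(1)$. Together with $F_D(G)\le rm$, this gives $F_D(G)=O(s_*)$.

**Lower bound: the labeling.** For odd $L\le n$, fix a labeling that uses the $L$ labels as evenly as possible. Each label is then used between $n/(2L)$ and $2n/L$ times. This has two consequences.

- A set of $j\le k$ nodes lies in at most $2n^{r-j}/L$ balanced $r$-sets, because the label of the last node is forced.
- There are $\Omega(n^r/L)$ balanced $r$-sets. By (3), at least $L^{r-1}/r$ ordered label tuples sum to zero, and each gives at least $(n/2L)^r$ node tuples. Only $O(n^{r-1}/L)$ of these tuples repeat a node.

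Choose $\varepsilon\in[n^{-1/B},1]$ and suppose that

$$\varepsilon L^{B+1}\ge(2r^r\mu/m_*)^B.\tag{4}$$

Put $\eta=(\varepsilon L/n)^{1/B}\le1$. Condition (4) implies $2pn^{k-D}/L\le\eta$. The lower bound on $\varepsilon$ implies $\eta^{B-1}\ge n^{-(1-1/B^2)}\ge1/n$.

Let $U$ be a set of size $j$ with $D\le j\le k-1$, and let $v\notin U$. The sum of the inclusion probabilities of all balanced $r$-sets containing $U\cup\{v\}$ is at most

$$\frac{2pn^{k-j}}L\le\eta\,n^{D-j}\le\eta^{\binom jD}.\tag{5}$$

The last step is an equality if $j=D$. If $j>D$, it follows from $1/n\le\eta^{B-1}$ and $\binom jD\le B$.

**Lower bound: the rivals.** Fix a balanced $r$-set $e$ and a $k$-subset $Q\subset e$, and condition on $e\in G$. This means that $e\in H$ and that no other $r$-set sharing $k$ nodes with $e$ belongs to $H$. All remaining $r$-sets are still independent, each with probability $p$.

At most $2n/L$ nodes $v\notin e$ make $Q\cup\{v\}$ balanced. Suppose one of them is a rival. Then there are distinct balanced hyperedges $e_1,\dots,e_t\in H$, with $t\le B$, each containing $v$, whose traces $U_i=e_i\cap Q$ satisfy

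$$D\le|U_i|\le k-1,\qquad\sum_i\binom{|U_i|}D\ge B.$$

The bound $|U_i|\le k-1$ comes from the conditioning. The second inequality holds because every $D$-subset of $Q$ lies in some $U_i$.

There are at most $A=B\,2^{kB}$ possible lists of traces. By independence and (5), each list occurs with probability at most $\prod_i\eta^{\binom{|U_i|}D}\le\eta^B$. Consequently,

$$\Pr[Q\text{ has a rival}\mid e\in G]\le\frac{2n}L\,A\eta^B=2A\varepsilon.\tag{6}$$

Take $\varepsilon=1/(4A)$, which is admissible for large $n$. Let $L$ be the least odd positive integer satisfying (4), so that

$$L=\Theta\big(\max\{1,(\mu/m_*)^{B/(B+1)}\}\big).$$

If $L\le n$, then (6) and Lemma 2 give $\mathbb EF_D(G)=\Omega(pn^r/L)=\Omega(\mu/L)$. The constant predictor always gives $\mathbb EF_D(G)=\Omega(\mu/n)$, which also covers the case $L>n$. Hence $\mathbb EF_D(G)=\Omega(s_*)$.

**Below the threshold.** If $\mu=o(m_*)$, take $L=1$ and

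$$\varepsilon=\max\{n^{-1/B},\ (2r^r\mu/m_*)^B\}=o(1).$$

Every $r$-set is now balanced. By (6) and Lemma 2, the expected number of unfilled queries is $o(\mu)$. Markov's inequality and $m=\Theta(\mu)$ give $\operatorname{acc}_D(G)\to1$ in probability. ∎

### A.3 Proof of Theorem 1

**Second statement.** Put $\gamma=\min\{D+2,r-1\}$ and $p=n^{\gamma-r}\le1/n$, so that $\mu=\Theta(n^\gamma)$.

If $D\le r-3$, Theorem 2 gives accuracy $\Theta(1/n)$. If $D=r-2$, then $B=r-1$ and it gives accuracy $\Theta(n^{-1/r})$. In both cases the accuracy is $\Theta(\mu^{-\beta})$.

Given a large $m$, choose $n=\Theta(m^{1/\gamma})$ so that, with high probability, $G$ has between $m$ and $O(m)$ hyperedges. Delete hyperedges until exactly $m$ remain. This does not increase $F_D$, so $F_D=O(m^{1-\beta})$. Bounded values of $m$ are covered by enlarging the constant.

**First statement, $D=r-2$.** Choose the labels independently and uniformly. By (3), the expected number of queries of balanced hyperedges is at least $m/L$.

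Let $\mathcal R$ be the family of $r$-sets that are not hyperedges but whose $k$-subsets are all queries. The Loomis–Whitney inequality says that a finite subset of $V^r$ whose $r$ projections to $V^{r-1}$ each have size at most $N$ has size at most $N^{r/k}$. Applying it to the orderings of members of $\mathcal R$, with $N=k!\,rm$, gives $|\mathcal R|=O(m^{r/k})$.

If $v$ is a rival of $Q$, then $R=Q\cup\{v\}$ belongs to $\mathcal R$. Moreover, $R$ and the $r$ hyperedges containing its $k$-subsets are all balanced. Write these hyperedges as

$$e_u=(R\setminus\{u\})\cup\{x_u\},\qquad u\in R.$$

Each $x_u$ lies outside $R$, since $R$ is not a hyperedge. The nodes $x_u$ are distinct, since $x_u=x_{u'}$ would make $e_u$ and $e_{u'}$ share $k$ nodes. Revealing the labels on $R$ first and then those of the $x_u$ gives

$$\Pr[R\text{ and all the }e_u\text{ are balanced}]\le L^{-r-1}.\tag{7}$$

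Each $R$ supplies a rival to at most $r$ queries. By Lemma 2,

$$F_D(G)\ge\frac mL-O\big(m^{r/k}L^{-r-1}\big).$$

Choose $L$ to be an odd integer that is a sufficiently large constant multiple of $m^{1/(rk)}$, up to rounding. Then $F_D(G)\ge m/(2L)=\Omega(m^{1-\beta})$.

**First statement, $D\le r-3$.** Let $L$ be the least odd integer with $L^{D+2}\ge m$, and put $\theta=L^2/(2r^2)$. Call a $D$-set *light* if it lies in at most $\theta$ hyperedges, and *heavy* otherwise. We show that $F_D(G)=\Omega(m/L)$ in each of two cases.

*Case 1: at least half of the hyperedges contain a light set.* For each such hyperedge $e$, fix a light set $T$ and a query $Q$ with $T\subseteq Q\subset e$. Choose the labels independently and uniformly.

Suppose $e$ is balanced and $v$ is a rival of $Q$. Then $\varphi(v)=\varphi(a(Q))$, and $T\cup\{v\}$ lies in a balanced hyperedge $e'\ne e$. There are at most $r\theta$ possible pairs $(e',v)$.

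Fix one pair. Since $G$ is unambiguous, $|e'\setminus e|\ge2$, so some $x\in e'\setminus e$ differs from $v$. Reveal the labels on $e$, then the label of $v$, and then the remaining labels on $e'$, with $x$ last. The three conditions (that $e$ is balanced, that $\varphi(v)=\varphi(a(Q))$, and that $e'$ is balanced) hold together with probability at most $L^{-3}$.

The model of Lemma 2 therefore fills $Q$ with probability at least

$$\frac1{rL}-\frac{r\theta}{L^3}=\frac1{2rL}.$$

Summing over these hyperedges gives $F_D(G)\ge m/(4rL)$.

*Case 2: at least half of the hyperedges have only heavy $D$-subsets.* There are at most $\binom rDm/\theta=O(L^D)$ heavy sets. Choose one of these hyperedges $e$ uniformly, and list its nodes in uniformly random order as $X_1,\dots,X_r$. With $\mathbb H$ denoting entropy in bits,

$$\mathbb H(X_1,\dots,X_D)\le D\log_2L+O(1).$$

The sequence is exchangeable and conditioning reduces entropy, so the terms $\mathbb H(X_j\mid X_1,\dots,X_{j-1})$ are nonincreasing in $j$. Put $T=\{X_1,\dots,X_D\}$. Given $T$, the order of its elements is independent of $X_{D+1}$. The chain rule therefore gives

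$$\mathbb H(X_{D+1}\mid T)\le\log_2L+O(1).$$

Let $g(T)$ be a most likely value of $X_{D+1}$ given $T$, and define $g$ arbitrarily on $D$-sets that never occur. The largest atom of a distribution with entropy $t$ has mass at least $2^{-t}$. By Jensen's inequality,

$$\Pr[g(T)=X_{D+1}]\ge2^{-\mathbb H(X_{D+1}\mid T)}=\Omega(1/L).$$

Independently, number all $D$-sets $1,2,\dots$ by a uniformly random bijection $\pi$. In (2), use the table

$$W(S,v)=2^{\pi(S)}\,\mathbf 1[g(S)=v].$$

For a query $Q$, let $S$ be its $D$-subset with the largest number. Then $g(S)$ strictly outscores every other node.

The query $Q=e\setminus\{X_{D+1}\}$ is uniform among at least $rm/2$ queries. Given $X_1,\dots,X_r$, the set $T$ is the highest-numbered $D$-subset of $Q$ with probability $1/B$. The expected number of filled queries is thus $\Omega(m/L)$. ∎

### A.4 Proof of Theorem 3

**First statement.** For $d<6$, the constant predictor suffices. Otherwise, put $\tau=\lfloor(d-2)/4\rfloor\ge1$. Let $L$ be the least odd integer with $L^3\ge12n$ and $L\tau\ge6n$, so that $L=\Theta(\max\{n^{1/3},n/d\})$. Choose the labels independently and uniformly.

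We implement the score of Lemma 2 in dimension $d$ using the polynomial embedding of Alon, Frankl and Rödl (1985). Identify $V$ with $\{1,\dots,n\}$. Let $N(v)$ be the set of other nodes that share a balanced hyperedge with $v$.

If $v$ lies in at most $\tau$ balanced hyperedges, put

$$P_v(x)=\prod_{w\in N(v)}(x-w)^2.$$

Otherwise put $P_v=1$. In both cases $P_v$ is nonnegative and has degree at most $4\tau$. The score

$$\sigma(Q,v)=-2\varphi(v)\varphi(Q)-\varphi(v)^2-\sum_{u\in Q}P_v(u)$$

is linear in the sum of the vectors $z_u=(\varphi(u),1,u,\dots,u^{4\tau})$, whose dimension is $4\tau+2\le d$.

As in Lemma 2, a query $Q$ of a balanced hyperedge $e$ is filled provided that it has no rival and $a(Q)$ lies in at most $\tau$ balanced hyperedges. We bound the two ways this can fail.

- By (7), the probability that $e$ is balanced and $Q$ has a rival is at most $n/L^4$.
- The hyperedges through $a(Q)$ number fewer than $n/2$ and are disjoint apart from $a(Q)$. Given that $e$ is balanced, each of the others is balanced with probability at most $1/L$. By Markov's inequality, the probability that $e$ and at least $\tau$ others are balanced is at most $n/(2L^2\tau)$.

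Each query is therefore filled with probability at least

$$\frac1{3L}-\frac n{L^4}-\frac n{2L^2\tau}\ge\frac1{6L}.$$

Some labeling attains this accuracy.

**Second statement.** Theorem 2, with $D=1$, $B=2$ and $\mu=\Theta(n^2)$, gives the bound $O(n^{-1/3})$ for all $d$. The other bound is trivial for $d>n$, so assume $d\le n$.

We use Warren's theorem in the following form (Warren, 1968; Pollack and Roy, 1993). If $M\ge t$, then $M$ real polynomials of degree at most two in $t$ variables have at most $(16\mathrm eM/t)^t$ sign patterns in $\{-,0,+\}^M$.

Apply this to the differences $\sigma(Q,v)-\sigma(Q,v')$ over all pairs $Q$ and nodes $v,v'$. Here $t=2nd$, and we may pad the list to $M=n^4$. For $n\ge22$, there are at most $n^{8nd}$ sign patterns.

Each pattern determines the strict winner, if any, for every pair of nodes. It thus determines a family of at most $n^2/2$ predicted triples. For $s\ge\mathrm en$, the probability that $H$ contains at least $s$ triples from this family is at most

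$$\Big(\frac{\mathrm en^2}{2s}\Big)^sn^{-s}\le2^{-s}.$$

Take $s=\lceil9nd\log_2n\rceil$ and sum over the patterns and over $d$. The total failure probability is at most $\sum_{d\ge1}n^{-nd}=o(1)$.

Outside this event, every model of dimension $d$ fills at most $3s$ queries. Since $m=\Theta(n^2)$ with high probability, the bound follows.

**Third statement.** We use one coordinate for each node $v$. List the hyperedges through $v$ as $\{v,a_j,b_j\}$ for $j=1,2,\dots$. The pairs $\{a_j,b_j\}$ are disjoint, and there are fewer than $n/2$ of them.

Set coordinate $v$ of $z_{a_j}$ to $j$ and coordinate $v$ of $z_{b_j}$ to $-j$. For every other node, including $v$ itself, set this coordinate to $n$. For distinct nodes $a,b$, coordinate $v$ of $z_a+z_b$ then vanishes exactly when $\{a,b,v\}$ is a hyperedge.

Let $h_v$ be the standard basis vectors, and define

$$f(x)_v=-\operatorname{ReLU}(x_v)-\operatorname{ReLU}(-x_v)=-|x_v|.$$

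This head has $2n$ hidden units. For every query, the answer scores $0$ and every other node scores at most $-1$. ∎
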